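```latex
\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\w}{\mathsf w}
\newcommand{\A}{\mathsf A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Approval Ballots Guarantee a Stability Margin of $m^{-2/3}$,\\
up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large a supermajority is needed before some approval committee becomes
unbeatable?  For $k$ seats, the Droop quota says that every rival committee
should leave a $1/(k+1)$ fraction of the voters without a strict gain.  We
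prove that every approval election with $m$ candidates has a committee for
which this fraction is $\widetilde\Omega(m^{-2/3})$.  The exponent is optimal
when $k$ and $m-k$ are both linear in $m$.  If voters disapprove at most $r$
candidates on average, the guarantee rises to
$\widetilde\Omega((mr)^{-1/3})$.  For $k$ and $m-k$ linear in $m$, we also
determine which target sizes allow an improvement on the Droop quota.  Up to
logarithmic factors, they are the sizes within $\sqrt m$ of $k$.  The
existence proof perturbs the voter weights by a Gaussian field whose
covariance is a fixed point, and it gives no efficient algorithm.  The
matching elections are random and are analyzed by lattice rounding.
\end{abstract}

\section{Introduction}

Let $\N$ be a finite set of voters with positive weights $w_i$ of total one.
Each voter approves a subset $A_i$ of a set $C$ of $m$ candidates and has
utility $u_i(X)=|A_i\cap X|$.  A committee is a set of $k$ candidates, where
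$1\le k<m$.  For an integer $0\le d<k$, define the \emph{margin at deficit
$d$} by
\begin{equation}\label{eq:margin}
 \gamma_d=\max_{|W|=k}\ \min_{|T|\le k-d}\
 \sum_{i:\,u_i(T)\le u_i(W)} w_i .
\end{equation}
Thus some committee withstands every target that is $d$ seats smaller, unless
the target may win with the strict support of only $1-\gamma_d$ of the
electorate.  In particular, $1-\gamma_0$ is the min-max majority of the
election: a supermajority rule has an unbeaten committee exactly when its
threshold exceeds this number.

The core of Aziz et al.~\cite{aziz2017} asks for a committee with margin
above $d/k$ at every deficit.  Fang~\cite{fang2026} obtained one when no voter
disapproves more than two candidates.  On that domain only the deficits zero
and one matter, and the proof treats them by two separate objectives.  Becker,
Greger, and Peters~\cite{becker2026} then established core existence for all
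approval elections.  The stronger Droop quota asks for margin $(d+1)/(k+1)$.
It cannot be lowered for all target sizes at once, as $k+1$ equal
one-candidate parties show.  Berker et al.~\cite{berker2026} study the
worst-case slack in these quotas, and Fang~\cite{fang2026chains} computes
sizewise least cores on a restricted domain.  Min-max majorities go back to
Kramer~\cite{kramer1977}.  Greenberg's theorem~\cite{greenberg1979} gives
margin $1/m$ for divisible committees, and Darmann~\cite{darmann2013} studies
the complexity of recognizing Condorcet committees.  We know of no earlier
guarantee of larger order than $1/k$ at deficit zero when $k=m/2$.

We show that the worst-case margin there has order $m^{-2/3}$, up to
logarithmic factors.  The exponent has a simple explanation.  Suppose that a
target sacrifices voters of weight $\varepsilon$.  Ignoring them changes each
approval score by at most $\varepsilon$.  Random voter weights can spread the
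scores over a range of $\sqrt\varepsilon$, so only about $m\sqrt\varepsilon$
candidates cross the cutoff.  The other voters then gain about
$m\varepsilon^{3/2}$ on average, and they need to gain one.  The difficulty is
that the sacrificed voters are chosen after the random weights, and that the
scores can be strongly correlated.

Several tools are borrowed.  Randomizing against the distribution of
objections is familiar from stable lotteries~\cite{jiang2020}.  We use
Maurey's sampling method~\cite{pisier1981}, an information-theoretic form of
chaining as in~\cite{asadi2018}, and a self-consistent scaling modeled on
Lewis weights~\cite{cohen2015}.  In the construction, repairing a fractional
solution with nearly tied columns follows Dyer and Frieze~\cite{dyer1989}.
The lattice step is Banaszczyk's transference
argument~\cite{banaszczyk1995}; see~\cite{kirshanova2020} for a related use
on kernel lattices.

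\section{Margins and main theorems}

Put $\kappa=\min\{k,m-k\}$.  Clearly $\gamma_d\ge\gamma_0$.  The margin
$\gamma_0$ does not change if every $A_i$ is complemented and $k$ is replaced
by $m-k$, because
\begin{equation}\label{eq:complement}
 |(C\setminus A_i)\cap(C\setminus W)|=u_i(W)+|C\setminus A_i|-k.
\end{equation}
A committee with maximum total approval gives the baseline.  In a move to
another committee, each gainer gains at least one, each other voter loses at
most $\kappa$, and the average does not rise.  Hence
\begin{equation}\label{eq:av}
 \gamma_0\ge\frac1{\kappa+1}\ge\frac1m .
\end{equation}
The same argument gives $\gamma_0\ge1/(r+1)$ if each voter disapproves at
most $r$ candidates.

\begin{theorem}[Margin theorem]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold in every
approval election with $1\le k<m$.
\begin{enumerate}
\item[(a)] Let $r\ge1$.  If the weighted average number of approvals, or of
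disapprovals, is at most $r$, then
$\gamma_0\ge c\,(mr)^{-1/3}(\ln m)^{-4/3}$.
\item[(b)] If $0\le d<k$ and $d+1\le\sqrt m$, then
$\gamma_d\ge c\,\bigl((d+1)/m^2\bigr)^{1/3}(\ln m)^{-4/3}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Small margins]\label{thm:lower}
Elections with equal voter weights and the following properties exist, where
the implied constants are absolute.
\begin{enumerate}
\item[(a)] For all $m,k$ with $\kappa\ge2$, one with
$\gamma_0=O(\kappa^{-2/3}\ln^{11}\kappa)$.
\item[(b)] For all $m,k$ with $\kappa\ge2$ and all $0\le d<k$, one with
$\gamma_d=O((\kappa^{-1/2}+d/\kappa)\ln\kappa)$.
\item[(c)] For all $r\ge2$ and $m\ge r^2$, and for some $k$, one in which
each voter disapproves at most $r$ candidates and
$\gamma_0=O((\ln^2 r)/r)$.
\end{enumerate}
\end{theorem}

Suppose that $\kappa=\Omega(m)$.  The two parts (a) show that the worst-case
value of $\gamma_0$ is $\widetilde\Theta(m^{-2/3})$.  For $d+1\le\sqrt m$,
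Theorem~\ref{thm:main}(b) multiplies the Droop margin by
$\widetilde\Omega((\sqrt m/(d+1))^{2/3})$.  For $d\ge\sqrt m$,
Theorem~\ref{thm:lower}(b) shows that the margin of the core is optimal up to
a logarithmic factor.  Sparse disapproval has a similar transition.  The
baseline $1/(r+1)$ is optimal up to logarithms for $r\le\sqrt m$ in the worst
case over $k$, and Theorem~\ref{thm:main}(a) improves it once $r$ exceeds
$\sqrt m$ by a polylogarithmic factor.

Below, $c$ and $c_1$ denote positive absolute constants, $c$ may change from
line to line, and $x\lesssim y$ means $x=O(y)$.  An unmarked norm is
Euclidean.

\section{Proof of the margin theorem}

\subsection{Near ties selected after the fact}

We use the Gaussian H\"older inequality of Chen, Dafnis, and
Paouris~\cite[Theorem~1]{chen2015}.  It says that if a centered Gaussian
vector $Y$ has variances $s_j^2>0$ and covariance at most $p\diag(s_j^2)$,
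with $p\ge1$, then
\begin{equation}\label{eq:holder}
 \E\prod_j f_j(Y_j)\le\prod_j\bigl(\E f_j(Y_j)^p\bigr)^{1/p}
 \qquad\text{for all measurable } f_j\ge0 .
\end{equation}

\begin{lemma}\label{lem:select}
Let $Y$ be as above, and let $X=\tau Y+X'$ with $\tau>0$ and $X'$ independent
of $Y$.  Let $U$ be a random variable with finitely many values such that
$\Pr(U=u\mid Y,X')\le e^I\xi(u)$ for a fixed probability distribution $\xi$
and some $I>0$.  If the vector $z$ and the number $\theta$ are functions of
$U$, then for every $\beta>0$,
\[
 \E\sum_j|z_j|\,\one\bigl[|X_j-\theta|\le\beta|z_j|\bigr]
 \le\frac{2\beta}{\tau}\sum_j\frac{\E z_j^2}{s_j}
   +2\sqrt{pI\,\E\|z\|^2}.
\]
\end{lemma}

\begin{proof}
Fix $b>0$.  For a fixed value $u$, let $F_u$ be the sum on the left, formed
with $z(u)$ and $\theta(u)$ and restricted to indices with $|z_j(u)|\le b$.
Put $F_u^*=(2\beta/\tau)\sum_j z_j(u)^2/s_j$.  Given $X'$, the $j$th event has
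probability at most $\beta|z_j(u)|/(\tau s_j)$.  Since $e^x-1\le2x$ on
$[0,1]$, inequality~\eqref{eq:holder} gives
$\E\exp((F_u-F^*_u)/(pb))\le1$.  The hypothesis on $U$ now yields
$\E\exp((F_U-F^*_U)/(pb))\le e^I$.  By Jensen's inequality,
$\E F_U\le\E F^*_U+pbI$.  The omitted indices contribute at most
$\E\|z\|^2/b$.  Optimize over $b$.
\end{proof}

\subsection{Decomposing the sacrificed voters}

Put $\varepsilon=\gamma_d$ and $\ell=\ln m$.  By~\eqref{eq:av},
$\varepsilon\ge1/m$.  By decreasing the constant in the theorem, we may assume
that $m$ is large and $\varepsilon\le1/8$.  For every committee $W$, fix a
target $T(W)$ of size exactly $k-d$ whose set $S(W)$ of non-gainers has weight
at most $\varepsilon$.  Write $\w(f)=\sum_iw_if(i)$, and let $a_j$ be the
indicator function of the voters approving $j$.

Let $\pi$ be a distribution on committees, to be fixed later.  Draw
$W\sim\pi$, write $S=S(W)$, and define
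\[
 q(i)=\Pr(i\in S),\qquad
 \mu(i)=\Bigl(1-\frac{q(i)}{2\varepsilon}\Bigr)^{+},\qquad
 \alpha_j=\w(\mu a_j).
\]
The factor $\mu$ discounts voters who are sacrificed often.  We have
$\w(\mu)\ge1/2$, and $q\le2\varepsilon$ on the support of $\mu$.  Let
$\vartheta$ be the $k$th largest $\alpha_j$.  Put
$\Lambda=4\vartheta+8\varepsilon$ and
$\chi_j=\Lambda/\max\{\Lambda,\alpha_j\}$.  Call $j$ \emph{active} if
$\alpha_j\le\Lambda$, so that $\chi_j=1$.  Define $\A:\R^\N\to\R^C$ and a
number $R$ by
\begin{equation}\label{eq:R}
 (\A f)_j=\chi_j\w(\mu fa_j),\qquad
 R=\sum_j\chi_j^2\alpha_j\le\min\Bigl\{\sum_iw_i|A_i|,\ m\Lambda\Bigr\}.
\end{equation}
We will find $\pi$ for which
\begin{equation}\label{eq:key}
 1+d\vartheta\lesssim\ell^2\sqrt{mR\varepsilon^3}.
\end{equation}

Given $W$, draw independent samples $\omega_1,\omega_2,\dots$.  Each equals
voter $i\in S$ with probability $w_i/\varepsilon$ and is blank otherwise.  All
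functions vanish at a blank.  Let $L=1+\lceil\log_2(1/\varepsilon)\rceil$.
For $0\le t<L$, put
\[
 M_t=\E[\one_S\mid\omega_1,\dots,\omega_{2^t}],\qquad
 \psi_t=M_t-M_{t-1},\qquad \Gamma_t=\E\,\psi_t\psi_t^{\top},\qquad
 G_t=\A\Gamma_t\A^{\top},
\]
with $M_{-1}=0$.  Martingale increments are orthogonal, so
\begin{equation}\label{eq:diag}
 \sum_t\Gamma_t(i,i)=\E M_{L-1}(i)^2\le q(i).
\end{equation}
Given $W$, the number $\varepsilon\chi_j\mu(\omega_1)a_j(\omega_1)$ is an
unbiased estimate of $(\A\one_S)_j$.  Its unconditional second moment is
$\varepsilon\chi_j^2\w(q\mu^2a_j)\le2\varepsilon^2\chi_j^2\alpha_j$.  Thus
$\E\|\A\one_S\|^2\le2\varepsilon^2R$.  A conditional expectation has no larger
mean square error than the sample average.  Therefore
\begin{equation}\label{eq:maurey}
 \E\|\A(\one_S-M_t)\|^2\le2\varepsilon^2R\,2^{-t},\qquad
 \tr G_t\le4\varepsilon^2R\,2^{-t}.
\end{equation}

\subsection{Random weights and the fixed point}

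Set
\[
 \lambda=1280\,\varepsilon Lm,\qquad
 \tau=(200\,\varepsilon\ell)^{-1/2},\qquad \eta=m^{-4}.
\]
Take further parameters $\sigma_{t,j}\in[\eta^2,2]$, and let
$D_t=\lambda\diag_j(\sigma_{t,j})$.  The following ridge regression splits
$\psi_t$ into a predictable part $h_t$ and a residual:
\begin{gather*}
 y_t=(G_t+D_t)^{-1}\A\psi_t,\qquad h_t=\Gamma_t\A^{\top}y_t,\qquad
 z_t=\A(\psi_t-h_t),\\
 \Gamma_t'=\Gamma_t-\Gamma_t\A^{\top}(G_t+D_t)^{-1}\A\Gamma_t,\qquad
 G_t'=\A\Gamma_t'\A^{\top}.
\end{gather*}
The matrix $\Gamma'_t$ is a Schur complement, and
$0\preceq\Gamma_t'\preceq\Gamma_t$.  With $P=D_t^{-1/2}G_tD_t^{-1/2}$, direct
calculation gives
\[
 G_t'=D_t^{1/2}P(I+P)^{-1}D_t^{1/2},\qquad
 \E z_tz_t^{\top}=D_t^{1/2}P(I+P)^{-2}D_t^{1/2},
\]
and $\E y_t^{\top}G_ty_t=\tr\bigl(P^2(I+P)^{-2}\bigr)$.  Consequently,
\begin{equation}\label{eq:ridge}
 \E z_tz_t^{\top}\preceq G_t'\preceq G_t,\qquad G'_t\preceq D_t,\qquad
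 \E y_t^{\top}G_ty_t\le\tr(D_t^{-1}G_t').
\end{equation}

Draw independent Gaussian vectors $g_t\sim N(0,\Gamma_t')$ and
$\zeta_t\sim N(0,I_m)$.  Put $g=\sum_tg_t$ and $\nu=\tau\eta\sum_t\zeta_t$.
Give candidate $j$ the score
\[
 X_j=\w\bigl(\mu(1+\tau g)a_j\bigr)+\nu_j .
\]
Let $\pi'$ be the law of the set of $k$ highest-scoring candidates, and let
$\sigma'_{t,j}=G'_t(j,j)+\eta^2$.  Since $|\psi_t|\le1$, this number lies in
$[\eta^2,2]$.

The map $(\pi,\sigma)\mapsto(\pi',\sigma')$ is continuous.  Indeed,
$\Gamma_t=\E M_tM_t^{\top}-\E M_{t-1}M_{t-1}^{\top}$.  Each of these
expectations is a finite sum of terms $vv^{\top}/p$, read as zero if $p=0$,
where $v$ and $p$ are linear in $\pi$ and all entries of $v$ lie in $[0,p]$.
Also, $X$ is Gaussian with a nonsingular covariance.  Brouwer's theorem gives
a fixed point, which we use from now on.

We can now place everything on one probability space.  Draw the Gaussian
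vectors, let $W$ consist of the $k$ highest scores, and then draw the samples
from $S(W)$.  Because $\pi'=\pi$, the committee and the samples have the joint
law used above.

Put $h=\sum_th_t$.  Cauchy--Schwarz gives
$h_t(i)^2\le\Gamma_t(i,i)\,y_t^{\top}G_ty_t$.  By~\eqref{eq:diag}, therefore,
$h(i)^2\le2\varepsilon\sum_ty_t^{\top}G_ty_t$ on the support of $\mu$.  At the
fixed point, $\tr(D_t^{-1}G'_t)\le m/\lambda$.  By~\eqref{eq:ridge} and
Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:good1}
 |h(i)|\le1/8\qquad\text{whenever }\mu(i)>0 .
\end{equation}
For such $i$, the variance of $\tau g(i)$ is at most $1/(100\ell)$.  Thus
$e_0=\w(\mu(|\tau g|-1/4)^+)$ has expectation at most $m^{-3}$.  Moreover,
$\E\|\nu\|_1\le m^{-5/2}\sqrt L$.  With probability $1-o(1)$,
\begin{equation}\label{eq:good2}
 e_0+\|\nu\|_1\le m^{-2}.
\end{equation}

\subsection{Candidates near the cutoff}

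Let $\theta$ be the $k$th largest score, and let $\hat\theta$ be a nearest
point of $m^{-2}\Z\cap[-1,2]$.  Put $\rho=\A(\one_S-M_{L-1})$ and
\[
 Z=2\|\rho\|_1+2\sum_t\sum_{j\text{ active}}|z_{t,j}|\,
 \one\bigl[|X_j-\hat\theta|\le2L|z_{t,j}|\bigr].
\]

\begin{lemma}\label{lem:Z}
$\E Z\lesssim\ell^2\sqrt{mR\varepsilon^3}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:maurey}, $\E\|\rho\|_1\le\sqrt{2mR\varepsilon^3}$.  For active
$j$, we have $X_j=\alpha_j+\tau\sum_tY_{t,j}$, where $Y_t=\A g_t+\eta\zeta_t$.
The vectors $Y_t$ are independent.  The variances of $Y_t$ are the numbers
$\sigma_{t,j}$, and its covariance is at most
$(\lambda+1)\diag_j(\sigma_{t,j})$ by~\eqref{eq:ridge}.

Apply Lemma~\ref{lem:select} to the active coordinates of $Y_t$, with
$U=(\omega_1,\dots,\omega_{2^t},\hat\theta)$.  Given the Gaussian vectors, the
law of each sample is at most $2/\varepsilon$ times the equal mixture of $w$
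and a blank.  There are $3m^2+1$ values of $\hat\theta$.  We may thus take
$I\lesssim2^t\ell$.  Since $\E z_{t,j}^2\le G'_t(j,j)\le\sigma_{t,j}$, level
$t$ contributes at most a constant times
\[
 \frac L\tau\sqrt{m\tr G_t}+\sqrt{\lambda\,2^t\ell\,\tr G_t}
 \lesssim\bigl(\ell^{3/2}2^{-t/2}+\ell\bigr)\sqrt{mR\varepsilon^3}.
\]
Sum over the $L\lesssim\ell$ levels.
\end{proof}

\subsection{Comparing the committee with its target}

Assume~\eqref{eq:good1} and~\eqref{eq:good2}, an event of probability at least
$1/2$.  Write $T=T(W)$ and $\Delta(i)=u_i(T)-u_i(W)$.  Consider the signed
weights and scores
\[
 v=\mu\,(1+\tau g+2h-2\cdot\one_S),\qquad X^*_j=\w(va_j).
\]
Truncating $\tau g$ to $[-1/4,1/4]$ changes $v$ by $e_0$ in weighted
$\ell_1$ norm.  After this truncation, $v\le0$ on $S$, where $\Delta\le0$.
Outside $S$ we have $v\ge\mu/2$ and $\Delta\ge1$.  Hence
\begin{equation}\label{eq:gain}
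 \w(v\Delta)\ge\tfrac12(\w(\mu)-\varepsilon)-me_0\ge\tfrac3{16}-\tfrac1m .
\end{equation}
The same truncation gives
\[
 X_j^*\ge\tfrac12\alpha_j-2\varepsilon-m^{-2},\qquad
 |X_j-\alpha_j|\le\tfrac14\alpha_j+m^{-2},\qquad
 |\theta-\vartheta|\le\tfrac14\vartheta+m^{-2}.
\]
In particular, $|\theta-\hat\theta|\le m^{-2}$.  Since $|T|=k-d$,
\begin{equation}\label{eq:swap}
 \w(v\Delta)+d\theta
 =\sum_{j\in T\setminus W}(X_j^*-\theta)+\sum_{j\in W\setminus T}(\theta-X_j^*).
\end{equation}
An inactive candidate has $X_j>\theta$ and $X_j^*>\theta$.  It lies in $W$ and
contributes nothing positive.  An active candidate contributes at most
$(|X_j^*-X_j|-|X_j-\theta|)^+$, and
\[
 X_j^*-X_j=-2\sum_tz_{t,j}-2\rho_j-\nu_j .
\]
For $x\ge0$, we have
\[
 \Bigl(2\sum_t|z_{t,j}|-x\Bigr)^+
 \le2\sum_t|z_{t,j}|\,\one[x\le2L|z_{t,j}|].
\]
The right side of~\eqref{eq:swap} is therefore at most $Z+O(1/m)$.
With~\eqref{eq:gain}, this gives $Z\ge3/16+3d\vartheta/4-O(1/m)$ with
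probability at least $1/2$.  Lemma~\ref{lem:Z} now proves~\eqref{eq:key}.

For part (a), identity~\eqref{eq:complement} lets us assume that the average
number of approvals is at most $r$.  Then $R\le r$, and~\eqref{eq:key} is the
claim.  For part (b), use $R\le m\Lambda$.  If $\vartheta\ge\varepsilon$, then
$R\le12m\vartheta$ and $(1+d\vartheta)^2\ge(d+1)\vartheta$.  Thus
$d+1\lesssim\ell^4m^2\varepsilon^3$.  If $\vartheta<\varepsilon$, then
$1\lesssim\ell^4m^2\varepsilon^4$, which is stronger because
$d+1\le\sqrt m$.  This completes the proof of Theorem~\ref{thm:main}.

\section{Elections with small margins}

We construct elections with $k_0$ seats and $2k_0$ candidates, where
$k_0\le\kappa$.  To reach the given $m$ and $k$, add $k-k_0$ candidates whom
everyone approves and $m-k-k_0$ whom nobody approves.  Every committee is
weakly dominated, voter by voter, by one containing all of the former and none
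of the latter.  Padding therefore preserves our upper bounds on the margins.
Bounded $\kappa$ and $r$ are covered by the implied constants.

\subsection{Party lists}

Take $n$ parties with $2n$ candidates each, and let $k_0=n^2$.  Put
$t=\lceil\log_2n\rceil$.  For every $t$-tuple of parties, one voter approves
their union.  Given a committee, remove all members of the
$a=1+\lceil d/n\rceil$ parties with the most seats.  If $a\le n$, this frees
at least $n+d$ seats.  Add one candidate from each other party that is not
fully elected.  At most half of the parties are fully elected, so the
non-gainers have weight at most $ta/n+2^{-t}$.  This bound is trivial if
$a>n$.

The choice $n=\lfloor\sqrt\kappa\rfloor$ proves
Theorem~\ref{thm:lower}(b).  For part (c), take $d=0$ and the largest $n$ with
$2nt\le r$.  Complement the ballots, and add unanimously approved candidates
together with equally many seats.

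\subsection{Random sign vectors}

It remains to prove part (a).  Let $n$ be large, and in the rest of this
section put
\[
 \ell=\ln n,\quad N=\lceil n^{3/2}\ell^2\rceil,\quad K=\ell^2,\quad
 M'=\lceil3\ell^9\rceil,\quad M=2\lceil\ell^{14}\rceil .
\]
There are $n$ voters.  Choose $b_1,\dots,b_N\in\{-1,1\}^n$ independently and
uniformly.  For each $j$, create $M$ candidates approved by the voters with
$b_j(i)=1$ and $M$ candidates approved by the others.  Let $k_0=MN$.

If a committee has $x_j$ more candidates of the first kind than of the second,
its utility vector is $(k_0\one+\sum_jx_jb_j)/2$.  Always $|x_j|\le M$.
Conversely, every vector of even integers in $[-M,M]$ arises from a committee.
We will show that every committee can be strictly improved for all but $s$
voters, where $s$ is an absolute constant.  Since
$k_0=\Theta(n^{3/2}\ell^{16})$, this gives the theorem.

Let $b$ be a uniform sign vector, and suppose that $\|v\|_\infty\le\beta$.
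The Berry--Esseen and Chebyshev inequalities give
\begin{equation}\label{eq:BE}
 \Pr(v\cdot b\in I)\lesssim\frac{|I|+\beta}{\|v\|},\qquad
 \Pr(|v\cdot b|\le x)\ge c\min\Bigl\{1,\frac{x}{\|v\|}\Bigr\}.
\end{equation}
Here $I$ is any interval, and $x/\beta$ must exceed an absolute constant.  The
Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
 \Pr(v\cdot b\ge\|v\|/2)\ge3/32 .
\end{equation}

We fix an outcome of $b_1,\dots,b_N$ with two properties.  First, consider all
events $F=\{b:v\cdot b\in I,\ v'\cdot b\in I'\}$, where $I$ and $I'$ are
unions of at most $n$ intervals.  We require
\begin{equation}\label{eq:VC}
 \tfrac12N\Pr(F)-O(n\ell)\le\#\{j:b_j\in F\}\le2N\Pr(F)+O(n\ell).
\end{equation}
Linear functionals order $2N$ points in $N^{O(n)}$ ways, so these events cut
out $N^{O(n)}$ subsets of any $2N$ points.  The relative
Vapnik--Chervonenkis bounds~\cite[Theorem~5.1]{boucheron2005} then
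give~\eqref{eq:VC} with probability at least $3/4$.  The error term is
negligible whenever $\Pr(F)\ge c/\sqrt n$.  Second, we require
\begin{equation}\label{eq:RIP}
 \sum_{j\in J}(v\cdot b_j)^2\lesssim(n+|J|\ell)\|v\|^2
 \qquad\text{for all }v\text{ and }J\subseteq\{1,\dots,N\}.
\end{equation}
For unit $v$, we have $\E\exp((v\cdot b)^2/4)\le\sqrt2$.  A union bound over
the sets $J$ and a $1/2$-net of the sphere gives~\eqref{eq:RIP} with
probability at least $3/4$.

\subsection{A fractional improvement}

Let $s=p^4$ for a large constant integer $p$.  For a unit vector $v$, let
$\tau(v)$ be the norm of its $s$ largest coordinates in absolute value.  Then
$\tau(v)\ge\|v\|_\infty\ge n^{-1/2}$.

\begin{lemma}\label{lem:separate}
Let $v,v'$ be unit vectors with $\tau(v')\le\tau(v)=\tau$.  Suppose that $v'$
vanishes on a set $S$ of $s$ largest coordinates of $v$.  Then at least
$c\tau N$ indices $j$ satisfy $v\cdot b_j\ge c\tau$ and
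$v'\cdot b_j\le-c\tau$.
\end{lemma}

\begin{proof}
Let $X'$ be the part of $v\cdot b$ outside $S$, and let $Y=v'\cdot b$.  The
part inside $S$ is independent of $(X',Y)$.  By~\eqref{eq:PZ}, symmetry,
and~\eqref{eq:VC}, it suffices to prove
$\Pr(|X'|\le\tau/4,\ |Y|\ge c\tau)\ge c\tau$.

Let $Q$ consist of the $p$ largest coordinates of $v'$.  The coefficients of
$X'$ are at most $\tau/p^2$ in absolute value.  Removing those in $Q$ changes
$X'$ by at most $\tau/8$.  The remaining sum $X''$ satisfies
$\Pr(|X''|\le\tau/8)\ge c_1\tau$ by~\eqref{eq:BE}, with $c_1$ independent of
$p$.

If $\|v'_Q\|\ge1/2$, condition on the signs outside $Q$, which determine
$X''$.  By~\eqref{eq:PZ}, $|Y|\ge1/4$ with conditional probability at least
$3/32$.  Otherwise, the part of $v'$ outside $Q$ has norm at least $1/2$ and
entries at most $\tau/\sqrt p$.  Then~\eqref{eq:BE} gives
$\Pr(|Y|\le\tau/\sqrt p)\lesssim\tau/\sqrt p$, which is below $c_1\tau/2$ for
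large $p$.  Either case proves the claim.
\end{proof}

Fix a committee, with differences $x_j^0$, and put $u=\sum_jx_j^0b_j$.

\begin{lemma}\label{lem:fractional}
There are a set $S$ of $s$ voters and vectors $y\in[0,1]^n$ and
$x\in[-M,M]^N$ such that $\sum_jx_jb_j(i)\ge u(i)+M'$ for all $i\notin S$.
Moreover, $|x_j|\le M-M'$ if $|y\cdot b_j|<K$, and $|x_j|=M$ if
$|y\cdot b_j|>K$.
\end{lemma}

\begin{proof}
The function $f(t)=M|t|-M'\min\{|t|,K\}$ is convex.  For each set $S$ of $s$
voters, let $y^S$ minimize
\[
 \Psi(y)=\sum_jf(y\cdot b_j)-y\cdot(u+M'\one)
\]
over the vectors in $[0,1]^n$ that vanish on $S$.  If $\|y^S\|_\infty<1$ for
some $S$, the optimality conditions supply subgradients
$x_j\in\partial f(y^S\cdot b_j)$ with the stated properties.

Suppose instead that $\|y^S\|_\infty=1$ for every $S$.  Define
\[
 V(y)=\sum_j\bigl(M|y\cdot b_j|-x_j^0\,y\cdot b_j\bigr),
\]
a sum of nonnegative terms.  For $y=y^S$, the left derivative of
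$t\mapsto\Psi(ty)$ at $t=1$ is nonpositive.  With~\eqref{eq:BE}
and~\eqref{eq:VC}, this gives
\[
 V(y)\le M'K\,\#\{j:|y\cdot b_j|\le K\}+M'\|y\|_1
 \lesssim M'K^2N/\|y\|+M'\sqrt n\,\|y\| .
\]
The unit vector $v^S=y/\|y\|$ has $\tau(v^S)\ge1/\|y\|\ge n^{-1/2}$.  Hence
$V(v^S)\lesssim\ell^{13}N\tau(v^S)^2$.

Among the vectors $v^S$, choose $v$ with the largest value $\tau=\tau(v)$.
Let $v'=v^{S'}$, where $S'$ holds the $s$ largest coordinates of $v$.  Each
index in Lemma~\ref{lem:separate} contributes at least $2Mc\tau$ to
$V(v)+V(v')$.  This sum is therefore at least $c\,\ell^{14}N\tau^2$, a
contradiction for large $n$.
\end{proof}

\subsection{Rounding}

Keep $S,y,x$ from Lemma~\ref{lem:fractional}.  Put
\[
 J=\{j:|y\cdot b_j|<K\},\qquad \bar J=\{j:|y\cdot b_j|\le K\},\qquad
 P=N/\max\{1,\|y\|\}.
\]
Then $P\ge n\ell^2$, and $|\bar J|\lesssim KP$ by~\eqref{eq:BE}
and~\eqref{eq:VC}.  Define a norm by
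$\|\phi\|_*=\inf_{\xi\in\R}(\|\phi-\xi y\|+K|\xi|)$.  By~\eqref{eq:RIP},
\begin{equation}\label{eq:upper}
 \sum_{j\in\bar J}(\phi\cdot b_j)^2\lesssim KP\ell\,\|\phi\|_*^2
 \qquad\text{for all }\phi .
\end{equation}

\begin{lemma}\label{lem:far}
If $\|\phi\|_\infty\le1/16$, then at least $cP$ indices $j\in J$ satisfy
\[
 \dist(\phi\cdot b_j,\Z)\ge\min\{1,\|\phi\|_*\}/(32K).
\]
\end{lemma}

\begin{proof}
Assume $\phi\ne0$.  Let $a\ge1$ be the least integer such that
$\phi'=a\phi$ has $\|\phi'\|_\infty\ge1/16$ or $\|\phi'\|_*\ge K$.  Then
$\|\phi'\|_\infty\le1/8$ and $a\le2K/\min\{1,\|\phi\|_*\}$.  Write
$X=y\cdot b$, and let $F$ be the event $\dist(\phi'\cdot b,\Z)\ge1/16$.
By~\eqref{eq:VC}, it suffices to show $\Pr(F,\ |X|<K)\ge cP/N$.

If $|\phi'(i)|\ge1/16$ for some $i$, then $F$ holds for $b$ or for $b$ with
coordinate $i$ flipped.  The flip changes $X$ by at most two.  The required
probability is thus at least $\Pr(|X|\le K-3)/2$, and~\eqref{eq:BE} applies.

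Now suppose $\|\phi'\|_*\ge K$.  Put $H=\exp(-X^2/(8\ell^2))$.  For a centered
normal variable $\xi$ of variance $1/(4\ell^2)$,
\[
 \E\bigl[H\cos(2\pi\phi'\cdot b)\bigr]
 =\E_\xi\prod_i\cos\bigl(2\pi\phi'(i)+\xi y(i)\bigr).
\]
If $|\xi|\le1/2$, all angles lie in $[-\pi/2,\pi/2]$, and their vector has
norm at least $K$.  The product is then at most $e^{-K^2/2}$.  The whole
expectation is therefore $O(e^{-\ell^2/2})$.  On the other hand,
$\E H\ge cP/N$ by~\eqref{eq:BE}, and $\cos(2\pi\phi'\cdot b)>1/2$ outside $F$.
It follows that $\E[H\one_F]\ge cP/N$.  Finally, $H\le1$ always, and
$H\le e^{-\ell^2/8}$ when $|X|\ge K$.
\end{proof}

Outside $\bar J$, the numbers $x_j=\pm M$ are already even.  For
$j\in\bar J\setminus J$, round $x_j$ to a nearest even integer.  This changes
$\sum_jx_jb_j$ by a vector $e$.  Applying Lemma~\ref{lem:far} to a small
multiple of $\phi$ gives $\sum_{j\in J}|\phi\cdot b_j|\ge cP\|\phi\|_*/K$ for
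every $\phi$.  By~\eqref{eq:upper} and Cauchy--Schwarz,
\[
 |\phi\cdot e|\le\ell^5\sum_{j\in J}|\phi\cdot b_j|
 \qquad\text{for every }\phi .
\]
By separation, we can cancel $e$ by changing each $x_j$, $j\in J$, by at most
$\ell^5$.  Make this change.  Only the coordinates in $J$ remain to be
rounded.

Let $B$ be the matrix whose columns are the $b_j$, $j\in J$, followed by the
$n$ unit vectors.  Let $D=|J|+n$ be its number of columns, and put
$\mathcal L=\Z^D\cap\ker B$.

\begin{lemma}\label{lem:lattice}
Every point of $\ker B$ is within $\ell^9$ of $\mathcal L$ in the maximum
norm.
\end{lemma}

\begin{proof}
Put $\delta=\ell^{-8}$.  We first show that every nonzero vector $v$ of the
dual lattice $\mathcal L^*$ has $\|v\|_\infty>\delta$.  The dual lattice is
the orthogonal projection of $\Z^D$ onto $\ker B$.  Because $B$ contains an
identity block, we can write $v=(z,0)-B^{\top}\phi$ with $z\in\Z^J$.  Suppose
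that $\|v\|_\infty\le\delta$.  Then $\|\phi\|_\infty\le\delta$ and
$|z_j-\phi\cdot b_j|\le\delta$ for all $j\in J$.  Lemma~\ref{lem:far} forces
$\|\phi\|_*<1$ and gives $\|v\|^2\ge cP\|\phi\|_*^2/K^2$.  Since $Bv=0$ and
$z$ is integral, \eqref{eq:upper} gives
\[
 \|v\|^2=v\cdot(z,0)\le\delta\|z\|^2
 \le4\delta\sum_{j\in J}(\phi\cdot b_j)^2
 \lesssim\delta KP\ell\,\|\phi\|_*^2 .
\]
As $\delta K^3\ell=1/\ell$, these bounds force $\phi=0$.  Then $v$ is
integral, so $v=0$.

For a countable set $E$, write $\varrho_a(E)=\sum_{v\in E}e^{-\pi\|v\|^2/a^2}$.
Banaszczyk's tail bound~\cite[Lemma~2.4]{banaszczyk1995} applies to any
lattice $\mathcal M$, any shift $o$ in its span, and any linear functional of
norm at most one.  It bounds the $\varrho_a$-mass of the points of
$\mathcal M+o$ at which the functional has absolute value at least $t$ by
$2e^{-\pi t^2/a^2}\varr_a(\mathcal M)$.

Choose $a$ with $\pi\delta^2a^2=\ln(8D)$, and apply this bound to the $D$
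coordinates.  It gives
$\varrho_{1/a}(\mathcal L^*\setminus\{0\})\le\varrho_{1/a}(\mathcal L^*)/4$,
so $\varrho_{1/a}(\mathcal L^*\setminus\{0\})\le1/3$.  Poisson summation then
shows $\varrho_a(\mathcal L+o)\ge\varrho_a(\mathcal L)/2$ for every
$o\in\ker B$.  By the tail bound again, the points of $\mathcal L+o$ with
maximum norm at least $\delta a^2$ have mass at most
$\varrho_a(\mathcal L)/4$.  Some point of $\mathcal L+o$ therefore has maximum
norm below $\delta a^2\le\ell^9$.
\end{proof}

Extend the vector $(x_j/2)_{j\in J}$ by $n$ entries to a vector $\tilde x$ for
which $B\tilde x$ is integral.  The equation $Bz=B\tilde x$ has an integer
solution because of the identity block.  By Lemma~\ref{lem:lattice}, it has
one with $\|z-\tilde x\|_\infty\le\ell^9$.  Replace $x_j$ by $2z_j$ for
$j\in J$.  All $x_j$ are now even.  They lie in $[-M,M]$, since
$\ell^5+2\ell^9\le M'$.  Each coordinate of $\sum_jx_jb_j$ has changed by at
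most $2\ell^9<M'$.  The resulting committee is strictly better for every voter
outside $S$.  Thus $\gamma_0\le s/n$, and taking the largest $n$ with
$k_0\le\kappa$ proves Theorem~\ref{thm:lower}(a).

\section{Scope and open boundary}

Theorem~\ref{thm:main} allows any number of voters, any positive weights, and
targets that overlap the committee.  It is an existence statement.  The
committee may depend on $d$, and we do not show that it lies in the core or
can be found efficiently.

At deficit zero, the bounds match up to logarithms when $k$ and $m-k$ are both
linear in $m$.  For unrestricted ballots, they improve on the
baseline~\eqref{eq:av} only when $\kappa$ exceeds $m^{2/3}$ by a
polylogarithmic factor.  If $m$ is unbounded, the worst-case margin for $k$
seats lies between $1/(k+1)$ and $\widetilde O(k^{-2/3})$, and we do not know
its order.  We also have no matching elections for the intermediate ranges
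$1\ll d\ll\sqrt m$ and $\sqrt m\ll r\ll m$.  Whether one core committee can
attain all the margins of Theorem~\ref{thm:main} remains open.

\end{document}
```

Correction: in the proof of Lemma 7, `\varr_a(\mathcal M)` should read `\varrho_a(\mathcal M)`.
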